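# Recovery from a Union of Subspaces without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovery from a union of $T$ subspaces of dimension $k$ ask for more than $k$ random samples. With exactly $k$ samples, every subspace fits the data perfectly and the maximum likelihood (ML) criterion is uninformative. Here, we ask whether the subspace and the signal can nevertheless be recovered exactly from $k$ Gaussian samples. For general unions, selecting the shortest signal consistent with the data distinguishes up to $e^{k/2+o(k)}$ well separated subspaces, and no decoder can distinguish more. For block sparse signals with Gaussian coefficients and $k_0$ active blocks out of $L$, we find the phase boundary. Recovery is impossible for block length $d\le2$. For each fixed $d\ge3$ it is governed by an explicit scalar criterion, and when $k_0=o(L)$ the threshold is $d=2\log(L/k_0)$. We also give a polynomial time algorithm that uses $k$ samples, applies to deterministic signals, and finds the subspace in the presence of noise.

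***Index terms*—Union of subspaces, subspace recovery, block sparsity, minimum norm interpolation, phase transition**

## I. Introduction

A signal in a known $k$-dimensional subspace is determined by $k$ linear samples. When the subspace is one of finitely many candidates, $k+1$ generic samples suffice, since the last sample rules out the wrong candidates [2]. Wimalajeewa, Eldar and Varshney [1] studied how to identify the subspace in noise by ML estimation, which selects the sampled subspace nearest to the data. Their conditions on the number of samples $M$ consist of $k$ plus an overhead, and they argue that blocks of length $d$ reduce this overhead by a factor of about $d$.

In this paper, we ask whether structure can reduce the overhead to zero. Dimension counting does not answer this question. For signals with a density on each subspace, $M>k$ permits recovery with zero error, while $M<k$ makes exact signal recovery impossible [3]. At $M=k$ there are $T$ signals consistent with the data, one in each subspace.

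These $T$ signals are not equally plausible. In a wrong subspace, the unexplained part of the data is amplified by the small singular values of a square random matrix, so the resulting signal tends to be too long. We determine when this effect suffices to eliminate all the wrong subspaces.

Section II states the problem and summarizes the results. Section III treats general unions and Section IV treats block sparsity. Section V compares the results with earlier work. Proofs are in the appendices.

We use the following notation. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $Q$ is the Gaussian tail function and $h_b$ is the binary entropy. Limits are taken as $k\to\infty$, and "with high probability" means with probability tending to one. The letters $C,\kappa$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

### A. Union of subspaces and observation model

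Let $\mathcal S_1,\dots,\mathcal S_T$ be distinct $k$-dimensional subspaces of $\mathbb R^N$, with $k,T\ge2$. For a nonzero $x$ in their union, we observe
$$y=Ax+w,$$
where $A$ is a known $k\times N$ matrix with independent $\mathcal N(0,1)$ entries and $w\sim\mathcal N(0,\sigma_w^2I)$. We put $\mathrm{SNR}=\|x\|^2/\sigma_w^2$. Unless noise is mentioned, $w=0$.

In the *Gaussian model*, the true subspace is uniformly distributed and $x$ is a standard Gaussian vector in it. Without noise, finding the subspace is then equivalent to finding $x$ exactly. The probability of error $P_e$ is averaged over $A$, and recovery is *asymptotically reliable* if $P_e\to0$.

### B. Block sparsity

Here the coefficient vector $c$ of $x$ in an orthonormal basis has $L$ blocks of length $d$, of which $k_0$ are nonzero. Thus $N=Ld$, $k=k_0d$ and $T=\binom L{k_0}$. By rotation invariance we take $x=c$.

We write $U$ for the true block support and $V$ for a candidate set of $k_0$ blocks. Subscripts select blocks of vectors and column blocks of matrices. Define
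$$l=|U\setminus V|,\qquad s(V)=\frac{\|c_{U\setminus V}\|}{\|c\|}.$$
As in [1], the number of candidates with a given $l$ is $T_0(l)=\binom{k_0}l\binom{L-k_0}l$.

### C. Recovery from $k$ samples

We address three questions.

- How many subspaces can be distinguished? The limit is $\log T=k/2$, with a Gaussian transition of width $\sqrt{k/2}$ (Theorems 1 and 2).
- Which block structures permit recovery? Theorem 3 gives the thresholds in the Gaussian model.
- Is exhaustive search needed? For signals without very weak blocks, it is not needed when $\log T/k$ is below a constant (Theorem 4).

## III. Recovery with General Unions

Almost surely, each $\mathcal S_i$ contains exactly one $x_i$ with $Ax_i=y$. The *minimum norm decoder* is
$$\hat i=\arg\min_i\|x_i\|.$$
Let $s_i=\operatorname{dist}(x,\mathcal S_i)/\|x\|$ and $\Lambda=\|y\|^2/\|x\|^2\sim\chi_k^2$.

**Lemma 1.** *Fix $x$ with $s_i>0$, and let $\mathcal E_i=\{\|x_i\|\le\|x\|\}$. With $g_1,g_2\sim\mathcal N(0,1)$ and $\chi^2_{k-1}$ independent,*
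$$\Pr(\mathcal E_i)=\Pr\left(g_1^2-g_2^2\ge s_i\chi_{k-1}^2\right)\le(1+s_i)^{-(k-1)/2}.\tag{1}$$
*For $0<\delta<1$,*
$$\Pr(\mathcal E_i,\ \Lambda\ge(1-\delta)k)\le\delta^{-1}e^{-(1-\delta)^2ks_i^2/2}.\tag{2}$$
*If $s_i=1$, then $\Pr(\mathcal E_i\mid y)\le e^{-\Lambda/2}$.*

*Proof.* See Appendix A.

**Theorem 1.** *Fix $x\in\mathcal S_j$ lying in no other subspace of the union. For $0<\delta<1$, the minimum norm decoder satisfies*
$$P_e\le\Pr(\chi_k^2<(1-\delta)k)+\sum_{i\ne j}\min\left\{(1+s_i)^{-(k-1)/2},\ \delta^{-1}e^{-(1-\delta)^2ks_i^2/2}\right\}.$$

*Proof.* Apply Lemma 1 and the union bound. ∎

For a nearby subspace, the exponent in (1) is of order $ks_i$ rather than $ks_i^2$. This makes recovery possible even when the subspaces overlap heavily. For well separated subspaces, the exponent $k/2$ is optimal.

**Theorem 2.** *In the Gaussian model, suppose that*
$$\frac{\log T-k/2}{\sqrt{k/2}}\to\tau\in[-\infty,\infty].$$
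*For every sequence of unions and decoders, $\limsup(1-P_e)\le Q(\tau)$. For mutually orthogonal subspaces, the minimum norm decoder attains $1-P_e\to Q(\tau)$.*

*Proof.* See Appendix A.

## IV. Recovery from a Structured Union of Subspaces

### A. From approximate to exact recovery

**Definition 1.** Let $0<a\le1\le b<2$. A block sparse signal is *$(a,b)$-balanced* if, for every $l$, any $l$ of its nonzero blocks carry at least a fraction $a(l/k_0)^b$ of its energy.

Signals whose nonzero block energies have bounded ratios are balanced with $b=1$.

**Lemma 2.** *In the Gaussian model with $d\ge3$, the signal is $(10^{-2},7/4)$-balanced with high probability. If $d\to\infty$, then also $\max_V|s(V)^2-l/k_0|\to0$ in probability.*

*Proof.* See Appendix B.

Put $B=A/\sqrt k$. For a candidate $V$ and $\mu>0$, compute
$$u=(B_VB_V^{\mathsf T}+\mu^2I)^{-1}y,\qquad z_V=B_V^{\mathsf T}u,\qquad z_{V^c}=\mu B_{V^c}^{\mathsf T}u.\tag{3}$$
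Let $\Phi_\mu(V)$ consist of the $k_0$ blocks of $z$ with largest norm. The factor $\mu$ puts the scores outside $V$ on the scale of the ridge estimate $z_V$.

**Algorithm 1 (refinement).** The inputs are a candidate $V$ and parameters $a,b,\nu_0,\sigma$.

1. Set $\nu=\nu_0$ and $\nu_*=\min\{\nu_0,\sqrt a\,k_0^{-b/2}\}$.
2. While $\nu\ge\nu_*$, replace $V$ by $\Phi_{\max\{\nu,\sigma\}}(V)$ and halve $\nu$.
3. Return $V$.

**Proposition 1.** *For every $a,b$ and $K>0$ there is $\nu_0\in(0,1)$ with the following property. Let $c$ be a fixed $(a,b)$-balanced signal, let $\log T\le Kk$, and suppose that*
$$\mathrm{SNR}^{-1/2}\le\sigma\le\nu_0\,\frac{d\,k_0^{1-b}}{d+\log L}.\tag{4}$$
*With high probability, uniformly in $c$, Algorithm 1 returns $U$ from every initial $V$ with $s(V)\le\nu_0$.*

*Proof.* See Appendix B.

Without noise we take $\sigma=0$. The conclusion holds for all initial sets simultaneously, so the initial set may be computed from the same $k$ samples.

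### B. Recovery thresholds

Let $\beta\sim\mathrm{Bernoulli}(\rho)$ and, given $\beta$, let $Y_t\sim\mathcal N(0,(1+\beta t)I_d)$. Define
$$\Theta(t)=\frac2{\rho d}H(\beta\mid Y_t),\qquad \Gamma(\rho,d)=\sup_{t>0}\frac{\Theta(t)}{\log(1+1/t)}.$$

**Theorem 3.** *Consider block sparse signals in the Gaussian model.*

*(a) If $d\le2$ and $L-k_0\to\infty$, then $P_e\to1$ for every decoder.*

*(b) Let $d\ge3$ be fixed and $k_0/L\to\rho\in(0,1)$. Asymptotically reliable recovery is possible if $\Gamma(\rho,d)<1$ and impossible if $\Gamma(\rho,d)>1$.*

*(c) Let $L/k_0\to\infty$ and fix $\epsilon>0$. If $d\ge(2+\epsilon)\log(L/k_0)$, the minimum norm decoder is asymptotically reliable. If $d\le(2-\epsilon)\log(L/k_0)$, then $P_e\to1$ for every decoder.*

*Proof.* See Appendix C.

The region $\Gamma<1$ is nonempty for every $d\ge3$. To see this, keep three coordinates of $Y_t$ and let $p_0,p_1$ be their densities given $\beta=0,1$. Since $h_b(p)\le Cp^{3/4}(1-p)^{1/4}$,
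$$H(\beta\mid Y_t)\le C(1-\rho)^{1/4}\int p_1^{3/4}p_0^{1/4}\le C(1-\rho)^{1/4}(1+t)^{-9/8}.\tag{5}$$
Hence $\Gamma\le C(1-\rho)^{1/4}/(\rho d)$. Blocks of length three suffice when $\rho$ is near one, and a finite block length suffices for every $\rho$.

**Remark 1.** The weakest Gaussian block carries a fraction of order $k^{-1-2/d}$ of the energy. For a candidate that omits only this block, the exponent in (1) is of order $k^{1/2-1/d}$. It diverges exactly when $d>2$.

### C. Tractable recovery in the presence of noise

We now initialize Algorithm 1 with the $k_0$ blocks that maximize $\|A_j^{\mathsf T}y\|$. The whole procedure takes $O((k^3+kN)\log(2k_0))$ arithmetic operations.

**Theorem 4.** *For every $a,b$ there is $\eta>0$ such that this procedure finds $U$ with high probability for any fixed $(a,b)$-balanced signal, provided that $\log T\le\eta k$ and (4) holds with the $\nu_0$ for $K=1$.*

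*In the noiseless Gaussian model with $L/k_0\to\infty$, the procedure with $(a,b)=(10^{-2},7/4)$ is asymptotically reliable if, for some fixed $\epsilon>0$,*
$$d\ge\left(\frac2{1-\log2}+\epsilon\right)\log(L/k_0).$$

*Proof.* See Appendix E.

The first statement allows $d=1,2$, so the obstruction in Theorem 3(a) comes from weak blocks. For $b=1$, condition (4) asks only for a total SNR of order $(1+d^{-1}\log L)^2$.

## V. Comparison with Existing Results

### A. Existing results for subspace recovery

The analyses of ML estimation in [1], [4], [5] rely on a residual of dimension $M-k$, which is absent here. Renna et al. [6] determine, to within one sample, when a Gaussian mixture can be reconstructed as the noise vanishes. Alberti et al. [3] prove that $M>k$ is sufficient and $M\ge k$ is necessary for a broad class of signal models. Theorems 2 and 3 treat the remaining value of $M$ for Gaussian sampling.

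Our results are consistent with the necessity of $k+1$ samples in [2], which concerns uniqueness of the sparse solution. At $M=k$ the solution is not unique, but the correct one can be recognized with high probability.

Ramesh, Murthy and Tyagi [7] use correlation statistics, similar to our initialization, to find a common support from few samples per vector. Their bounds hold up to constants and do not address exact reconstruction at $M=k$.

### B. Existing results for signal recovery

Mixed $\ell_2/\ell_1$ minimization needs about $(2-\rho)k$ samples even for long blocks. Message passing with James–Stein shrinkage brings $M/k$ to one as $d\to\infty$ [8], [9]. Spatial coupling achieves $k+o(N)$ samples with specially designed matrices [10]. Theorem 4 uses exactly $k$ i.i.d. Gaussian samples at finite block length, at the price of a balance assumption that [8], [9] do not need. Its alternation of regression and thresholding follows the pattern of hard thresholding pursuit [11].

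The proof of Theorem 3(b) uses a replica formula for mutual information. For block signals this formula was derived heuristically in [12], and rigorous scalar versions appear in [13], [14]. Appendix D proves the version we need by the methods of those papers. Such a formula cannot distinguish $k$ from $k+1$ samples, or exact from approximate recovery. These steps are supplied by Proposition 1 and the list argument in Appendix C.

## VI. Conclusion

A signal in a union of subspaces can often be recovered from the same number of samples that would be needed if its subspace were known. We found the largest number of subspaces for which this is possible, and the thresholds for Gaussian block sparse signals. The boundary case $\Gamma=1$ is not settled here. It also remains open whether an efficient algorithm can lower the constant $2/(1-\log2)\approx6.52$ to the optimal value $2$.

## Appendix A

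### Proof of Lemma 1

Take $\|x\|=1$ and write $s=s_i$. In the $(k+1)$-dimensional space $E=\mathcal S_i+\mathbb Rx$, let $n$ be the unit normal to $\mathcal S_i$ with $\langle x,n\rangle=s$. The kernel of $A|_E$ is a uniformly distributed line. If $z$ spans it, then $x_i=x-sz/\langle z,n\rangle$, so $\mathcal E_i$ is the event
$$s\|z\|^2\le2\langle z,x\rangle\langle z,n\rangle.\tag{6}$$
The quadratic form on the right has eigenvalues $s+1$, $s-1$, and $k-1$ further zeros. Taking $z$ standard Gaussian gives the equality in (1). The inequality follows from $\Pr(g_1^2\ge r)\le e^{-r/2}$.

For (2), let $G$ be the restriction of $A$ to $E\cap x^\perp$. It is a square Gaussian matrix independent of $y$, and $x-G^{-1}y$ spans the kernel. Given $y$, the ratio $\|y\|/\|G^{-1}y\|$ is distributed as the distance from one row of $G$ to the span of the others, that is, as $|g|$ with $g\sim\mathcal N(0,1)$. The direction of $G^{-1}y$ is independent of this ratio and uniform.

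We may therefore take $z=tx+u$, where $t=|g|/\sqrt\Lambda$ and $u$ is a uniform unit vector in $E\cap x^\perp$. In suitable coordinates, (6) becomes
$$s(1-t^2)\le2t\sqrt{1-s^2}\,u_1.$$
If $s=1$, this forces $g^2\ge\Lambda$, which proves the last claim. If $t<s<1$, the inequality $1-t^2\ge2\sqrt{(1-s^2)(s^2-t^2)}$ gives $u_1^2\ge s^2-t^2$. In all cases, $\mathcal E_i$ implies $t^2+u_1^2\ge s^2$.

The event in (2) thus implies $g^2+ku_1^2\ge(1-\delta)ks^2$. Jensen's inequality, applied to the squared radius of a Gaussian vector, gives $\mathbb Ee^{\lambda ku_1^2}\le\mathbb Ee^{\lambda g^2}$. The Chernoff bound with $\lambda=(1-\delta)/2$ yields (2). ∎

### Proof of Theorem 2

We use the standard information spectrum converse [15]. Let $G$ represent $A$ in an orthonormal basis of the true subspace. Let $p$ and $q$ be the densities of $\mathcal N(0,GG^{\mathsf T})$ and $\mathcal N(0,kI)$. Then
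$$\imath:=\log\frac{p(y)}{q(y)}=\frac{\|x\|^2}{2k}(\Lambda-k)+\frac k2\log k-\log|\det G|.$$
The squared determinant is distributed as a product of independent $\chi_1^2,\dots,\chi_k^2$ variables, so its logarithm is $k\log k-k+O_P(\log k)$. Hence $(\imath-k/2)/\sqrt{k/2}$ converges in law to $\mathcal N(0,1)$.

Summing over the disjoint decision regions shows that the probability of being correct while $\imath\le\log T-r$ is at most $e^{-r}$. Taking $r=k^{1/4}$ proves the converse.

For orthogonal subspaces, Lemma 1 gives $P_e\le\mathbb E\min\{1,Te^{-\Lambda/2}\}\to1-Q(\tau)$. ∎

## Appendix B

### Proof of Lemma 2

For $j\in U$ put $X_j=\|c_j\|^2/d$, so that $\Pr(X_j\le r)\le(er)^{d/2}$. By a union bound over $m$-subsets, the $m$th smallest value satisfies
$$\Pr\left(X_{(m)}\le e^{-3}(m/k_0)^{3/4}\right)\le\left[e^{1-d}(m/k_0)^{1/8}\right]^m.$$
The sum over $m$ is at most $Ce^{-d}k_0^{-1/8}\to0$. Also $\sum_jX_j\le2k_0$ with high probability. The weakest $l$ blocks then carry at least a fraction $\frac27e^{-3}(l/k_0)^{7/4}$ of the energy, which proves the first claim. The second follows from $\mathbb E|X_j-1|\le\sqrt{2/d}$. ∎

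### Proof of Proposition 1

Rescale so that $\|c\|=1$ and $y=Bc+w$, where $w\sim\mathcal N(0,I/(k\,\mathrm{SNR}))$. We first analyze one step.

**Lemma 3.** *Fix $V$, and let $\max\{s(V),\mathrm{SNR}^{-1/2}\}\le\mu\le\kappa$. There is an event $\mathcal G_V$ with $\Pr(\mathcal G_V^c)\le Ce^{-\kappa k\mu}$ such that, for every $V'$ with $|U\setminus V'|=l'$,*
$$\Pr(\mathcal G_V,\ \Phi_\mu(V)=V')\le3\cdot2^{l'd}e^{-\kappa ks(V')^2/\mu}.$$

*Proof.* We may assume $k\mu\ge1$, since otherwise $\mathcal G_V$ can be empty. Put $G=B_V$ and
$$R=\mu^2(GG^{\mathsf T}+\mu^2I)^{-1},\qquad\tilde R=\mu^2(G^{\mathsf T}G+\mu^2I)^{-1}.$$
For each $j\le k$, the $j$th smallest singular value of $G$ lies in $[\kappa j/k,Cj/k]$ with probability at least $1-Ce^{-\kappa j}$ ([16]; see also [17, Cor. 1.11]). Applying this to all $j\ge k\mu$ gives
$$\kappa k\mu\le\operatorname{tr}R=\operatorname{tr}\tilde R\le Ck\mu$$
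outside an event of probability $Ce^{-\kappa k\mu}$.

Write $c_{V^c}=sn$, where $s=s(V)$ and $n$ is a unit vector. Put $g=B_{V^c}n$ and $y_0=Gc_V+w$, so that $y=y_0+sg$. Here $G,g,w$ are independent. Since $0\preceq R,\tilde R\preceq I$, Bernstein's inequality for Gaussian quadratic forms gives
$$\kappa\mu\le g^{\mathsf T}Rg\le C\mu,\qquad w^{\mathsf T}Rw\le C\mu^3,\qquad c_V^{\mathsf T}\tilde Rc_V\le C\mu\tag{7}$$
with failure probability $Ce^{-\kappa k\mu}$. For the last bound, rotation invariance lets us replace the direction of $c_V$ by a normalized Gaussian vector. Let $\mathcal G_V$ be the event (7).

We have $z_V-c_V=-\tilde Rc_V+\mu^{-2}G^{\mathsf T}R(sg+w)$. Moreover, $RGG^{\mathsf T}R\preceq\mu^2R$ and $G^{\mathsf T}R^2G\preceq\mu^2\tilde R$. Thus, on $\mathcal G_V$,
$$\|z_V-c_V\|^2\le C\mu,\qquad\|Ry_0\|^2\le C\mu^3,\qquad\|Ry\|^2\le C\mu^3.\tag{8}$$

Decompose
$$z_V=\alpha_1c_V+\xi_1,\qquad z_{V^c}=\alpha_2c_{V^c}+\xi_2+\xi_3,$$
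where $\xi_1\perp c_V$ and
$$\alpha_2=\mu^{-1}g^{\mathsf T}Rg,\qquad\xi_2=\mu^{-1}(g^{\mathsf T}Ry_0)n,\qquad\xi_3=\mu^{-1}(I-nn^{\mathsf T})B_{V^c}^{\mathsf T}Ry.$$
On $\mathcal G_V$ we have $\alpha_1,\alpha_2\ge\kappa$. The three errors have the following conditional laws.

- Given its norm, $\xi_1$ is uniform on a sphere in $c_V^\perp$. Indeed, replacing $G$ by $GO$, with $O$ orthogonal and $Oc_V=c_V$, replaces $z_V$ by $O^{\mathsf T}z_V$.
- Given $(G,w)$, $\xi_2$ is centered Gaussian with covariance at most $\|Ry_0\|^2I/(k\mu^2)$.
- Given $(G,w,g)$, $\xi_3$ is centered Gaussian with covariance at most $\|Ry\|^2I/(k\mu^2)$.

The set $W=U\triangle V'$ has $2l'd$ coordinates. By (8) and the Chernoff bound, with the Jensen comparison of Appendix A for $\xi_1$,
$$\Pr\left(\mathcal G_V,\ \|(\xi_i)_W\|^2\ge r\right)\le2^{l'd}e^{-\kappa kr/\mu},\qquad i=1,2,3.$$
Finally, $\Phi_\mu(V)=V'$ implies $\|z_{U\setminus V'}\|\le\|z_{V'\setminus U}\|$. On $\mathcal G_V$ this forces $\|(\xi_i)_W\|\ge\kappa s(V')$ for some $i$. ∎

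To sum over candidates, put $\gamma=l/k_0$ and $\omega(V)=2ld+\log T_0(l)$. Standard binomial estimates give
$$\sum_V2^{ld}e^{-\omega(V)}\le2,\qquad\log T_0(l)\le2l\log(e/\gamma)+\gamma\log T.\tag{9}$$
Let $p=1/2+1/b$, so that $1<p<2/b$. The balance assumption implies
$$\omega(V)\le(K+4)k\gamma\log(e/\gamma)\le C_1ks(V)^p,\tag{10}$$
where $C_1$ depends only on $a,b,K$. It also gives $s(V)^2\ge alk_0^{-b}$. Since $\omega(V)\le2l(d+\log L)$, condition (4) yields $\sigma\omega(V)\le(2\nu_0/a)ks(V)^2$. Therefore, for $\nu\le\nu_0$ and $\mu=\max\{\nu,\sigma\}$,
$$\omega(V)\le\epsilon k\,\frac{\max\{s(V),\nu\}^2}\mu,\qquad\epsilon=\max\{C_1\nu_0^{p-1},\,2\nu_0/a\}.\tag{11}$$

Fix $\kappa$ as in Lemma 3, and choose $\nu_0\le\kappa$ so small that $\epsilon\le\kappa/16$. Put $X_\nu=k\nu^2/\mu\le k\mu$. By (9) and (11), at most $2e^{\epsilon X_\nu}$ sets have $s(V)\le\nu$. Every $V'$ with $s(V')>\nu/2$ has $\omega(V')\le4\epsilon ks(V')^2/\mu$. By Lemma 3 and (9), the probability that some such $V$ is mapped to some such $V'$ is at most
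$$2e^{\epsilon X_\nu}\left(Ce^{-\kappa X_\nu}+6e^{-(\kappa-4\epsilon)X_\nu/4}\right)\le Ce^{-\kappa X_\nu/8}.$$

We have $X_{2\nu}\ge2X_\nu$. The smallest value used is at least a constant, depending on $a,b,K$, times $\min\{dk_0^{1-b/2},\,d+\log L\}$, which diverges. The failure probabilities therefore sum to $o(1)$. The output satisfies $s(V)<\sqrt a\,k_0^{-b/2}$, and hence equals $U$. ∎

## Appendix C

### Proof of Theorem 3(a)

The posterior probability of $V$ is
$$\pi(V)\propto|\det A_V|^{-1}e^{-\|A_V^{-1}y\|^2/2}.$$
Let $j$ be the weakest active block. Since $d\le2$, we have $k\|c_j\|^2=O_P(1)$. For $i\notin U$, put $V=(U\setminus\{j\})\cup\{i\}$.

The kernel of $[A_U\ A_i]$ is uniformly distributed. We represent it as the range of a standard Gaussian $(k+d)\times d$ matrix $Z$, independent of $c_U$, with row blocks $Z_m$. Put $v=Z_j^{-1}c_j$. The interpolant on $V$ is $c_V-Z_Vv$, and $A_U^{-1}A_i=-Z_UZ_i^{-1}$. Consequently,
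$$\frac{\pi(V)}{\pi(U)}\ge\frac{|\det Z_i|}{|\det Z_j|}\exp\left(\langle c_V,Z_Vv\rangle-\tfrac12\|Z_Vv\|^2\right).$$

Here $k\|v\|^2=O_P(1)$, and $Z_V$ is independent of $(c,v)$. The logarithm of the right side is thus $O_P(1)$, with the same law for each $i$. By Markov's inequality, for any $\epsilon>0$ there is $r>0$ such that, with probability at least $1-\epsilon$, half of these $L-k_0$ ratios exceed $r$. Hence $\pi(U)\to0$ in probability.

Every decoder satisfies $1-P_e\le\Pr(\pi(U)>\epsilon)+\epsilon$ for all $\epsilon>0$, so $P_e\to1$. ∎

### Proof of Theorem 3(b)

Here and in Appendix D, scale the entries of $A$ to have variance $1/N$. All information quantities are conditional on $A$.

**Lemma 4.** *Fix $v>0$ and $0\le\epsilon<1$. Let $y^{(v)}$ consist of $M$ samples with noise variance $v$, where $M/N\to\alpha=(1-\epsilon)\rho$. Put*
$$\psi(t)=\log(1+1/t)+\epsilon\log t+vt/\rho,\qquad C_v=(1-\epsilon)(\log(\alpha/v)-1).$$
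*Then*
$$\tfrac2kI(c;y^{(v)})\to C_v+\Theta(0)+\inf_{t>0}(\psi-\Theta),\qquad\tfrac2kI(c;y^{(v)}\mid U)\to C_v+\inf_{t>0}\psi.$$

*Proof.* See Appendix D.

*Converse.* Take $M=k$ and $\epsilon=0$, and write $h$ for differential entropy. The determinant formula in Appendix A gives $\frac2kh(y\mid U)\to\log(2\pi\rho)$. Also,
$$h(y)\le h(y^{(v)})=I(c;y^{(v)})+\tfrac k2\log(2\pi ev).$$
Lemma 4 therefore yields
$$\limsup\tfrac2kI(U;y)\le\Theta(0)+\inf(\psi-\Theta).$$
If $\Gamma>1$, the infimum is negative for small $v$. Since $\frac2k\log T\to\Theta(0)$, Fano's inequality bounds $P_e$ away from zero.

*Achievability.* Let $\Gamma<1$. Set aside $n=\lceil\epsilon k\rceil$ samples, and denote the others by $y'$. Noise can only increase the conditional entropy of $U$. Subtracting the two limits in Lemma 4 and letting $v\downarrow0$ gives
$$\limsup\tfrac2kH(U\mid y')\le h_b(\epsilon)-\inf_t\left[\log(1+1/t)+\epsilon\log t-\Theta(t)\right].\tag{12}$$
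We used the identity $\inf_t[\lambda\log(1+1/t)+\epsilon\log t]=\lambda h_b(\epsilon/\lambda)$, valid for $\lambda>\epsilon$.

Fix $\lambda\in(0,1)$. By (5), there is $t_\lambda$ such that $\Theta(t)\le(1-\lambda)\log(1+1/t)$ for $t\ge t_\lambda$. In this range the bracket in (12) is at least $\lambda h_b(\epsilon/\lambda)$. For $t<t_\lambda$ it is at least $(1-\Gamma-\epsilon)\log(1+1/t_\lambda)$, which is larger when $\epsilon$ is small. Since
$$h_b(\epsilon)-\lambda h_b(\epsilon/\lambda)=\epsilon\log(1/\lambda)+O(\epsilon^2)$$
and $\lambda$ is arbitrary, the right side of (12) is $o(\epsilon)$ as $\epsilon\downarrow0$.

List the supports whose posterior probability given $y'$ is at least $e^{-n/64}$. There are at most $e^{n/64}$ of them. By Markov's inequality, $U$ is missing with probability at most $64H(U\mid y')/n$, whose limit superior vanishes as $\epsilon\downarrow0$.

For each listed $V$, let $\hat c^V$ be the shortest vector supported on $V$ that fits $y'$. The true support gives $\|\hat c^U-c\|^2\sim\chi_n^2$. Select the listed vector with the smallest residual on the reserved samples.

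Given $c$ and the other samples, each squared residual is distributed as $\|\hat c^V-c\|^2\chi_n^2/N$. We have $\Pr(|\chi_n^2/n-1|>1/2)\le2e^{-n/32}$, which permits a union bound over the list. If $U$ is listed, then outside an event of vanishing probability the selected vector has squared error at most $6n$, and its support has $s(V)^2\le7\epsilon$.

For small $\epsilon$, Lemma 2 and Proposition 1 convert this support to $U$. Thus $\limsup P_e$ can be made arbitrarily small. The maximum a posteriori decoder is at least as good, so its error tends to zero. ∎

### Proof of Theorem 3(c)

Since $\log T\sim k_0\log(L/k_0)$, the converse follows from Theorem 2.

For achievability, $d\to\infty$, and we can choose constants with $2k^{-1}\log T\le\theta<(1-\delta)^2$. Condition on a signal satisfying both conclusions of Lemma 2, and apply Theorem 1. By (10), there is a constant $s_0>0$ such that $\omega(V)\le ks(V)/12$ whenever $s(V)\le s_0$.

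Since $(1+s)^{-(k-1)/2}\le e^{-ks/6}$, (9) shows that candidates with $0<s(V)\le s_0$ contribute at most $2\exp(-kk_0^{-7/8}/120)\to0$.

For the other candidates, (9) and Lemma 2 give $\log T_0(l)\le\theta ks(V)^2/2+o(k)$. Their total contribution is at most
$$k_0\delta^{-1}\exp\left(-\left[(1-\delta)^2-\theta\right]ks_0^2/2+o(k)\right)\to0.\qquad∎$$

## Appendix D

### Proof of Lemma 4

We use a discrete form of adaptive interpolation [14], together with a conditional central limit argument as in [13]. Implied constants may depend on $v,\rho,d,\epsilon$.

Observe the first $m$ noisy samples and, up to time $t$, the process $z_t=tc+W_t$, where $W$ is standard Brownian motion. Let $F(m,t)$ be the information these observations carry about $c$. Write $\hat c_t,\Sigma_t$ for the posterior mean and covariance, and put $E(m,t)=\mathbb E\operatorname{tr}\Sigma_t/N\in[0,1]$. The Gaussian channel identities [18] and the maximum entropy bound give
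$$\partial_tF=\tfrac N2E,\qquad-N\partial_tE=\mathbb E\|\Sigma_t\|_F^2,$$
$$F(m+1,t)-F(m,t)\le\tfrac12\log(1+E(m,t)/v).\tag{13}$$
Set $\zeta=N^{-1/4}$ and $D(m,t)=E(m,t)-E(m,t+\zeta)$.

*Step 1: The gap in (13) vanishes along any sequence with $m\le N$, bounded $t$ and $D\to0$.*

A sufficient statistic is $Y=\Xi c+Z$, where $Z$ is standard Gaussian and $\Xi$ stacks the first $m$ rows of $A/\sqrt v$ and $\sqrt tI$. The information density is $\imath_t=f-\|Z\|^2/2$, where
$$f=-\log\int e^{-\|\Xi(c-c')+Z\|^2/2}P(dc').$$
By permutation symmetry its law does not depend on $U$, so fix $U$. The squared gradient of $f$ in the standard Gaussian variables $(Z,c_U,\sqrt NA)$ is at most the posterior mean of
$$\|Y-\Xi c'\|^2\left(1+\|\Xi\|_{\rm op}^2+\frac{\|c-c'\|^2}{vN}\right).$$
For a posterior draw $c'$, the triple $(Y,\Xi,c')$ has the same unconditional law as $(Y,\Xi,c)$. By symmetry and Cauchy–Schwarz, the expected squared gradient is $O(N)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\imath_t=O(N)$.

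Itô's formula gives the pointwise identity (see [19])
$$\imath_{t+\zeta}-\imath_t=\frac12\int_t^{t+\zeta}\|c-\hat c_u\|^2du+\int_t^{t+\zeta}\langle c-\hat c_u,dW_u\rangle.$$
Thus the average of $\|c-\hat c_u\|^2/N$ over this interval has standard deviation $O(1/(\zeta\sqrt N))\to0$, and its mean is within $D$ of $E(m,t)$. Since $\mathbb E\|\hat c_u-\hat c_t\|^2\le ND$ on the interval,
$$\|c-\hat c_t\|^2/N-E(m,t)\to0\quad\text{in probability}.\tag{14}$$

Next, some $u\in[t,t+\zeta]$ has $\mathbb E\|\Sigma_u\|_F^2\le N/\zeta$. The law of total covariance gives
$$\mathbb E\|\Sigma_t\|_F\le\sqrt{N/\zeta}+ND=o(N).$$
Two independent posterior draws therefore satisfy $\langle c'-\hat c_t,c''-\hat c_t\rangle/N\to0$ in probability.

Pass to a subsequence with $E(m,t)\to E_*$. Let $\varphi$ be the characteristic function of the inner product of $c-\hat c_t$ with the next row of $A$, conditional on that row and the observations. By (14) and the last paragraph,
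$$\mathbb E\varphi(\theta)=\mathbb Ee^{-\theta^2\|c-\hat c_t\|^2/2N}\to e^{-\theta^2E_*/2},\qquad\mathbb E|\varphi(\theta)|^2=\mathbb Ee^{-\theta^2\|c'-c''\|^2/2N}\to e^{-\theta^2E_*}.$$
The conditional law thus converges weakly, in probability, to $\mathcal N(0,E_*)$. Mutual information across a Gaussian channel is nonnegative and weakly lower semicontinuous in the input law. The left side of (13) therefore has limit inferior at least $\frac12\log(1+E_*/v)$, which completes Step 1.

*Step 2: Interpolation.*

Let $r$ be a positive, bounded, nonincreasing function on $[0,1]$. For each integer $0\le j<J=\lceil N^{1/8}\rceil$, define a path backwards by
$$t_M=j\zeta,\qquad E_m=E(m,t_{m+1}),\qquad t_m=t_{m+1}+r(E_m)/N.$$
Since $r(E(m,t))$ is nondecreasing in $t$, these paths remain $\zeta$-separated. For each $m$, their values of $D(m,t_{m+1})$ consequently sum to at most one. Some path therefore has average $D$ at most $1/J$. Telescoping along it and applying Step 1 gives
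$$F(M,0)=F(0,t_0)+\frac12\sum_{m<M}\left[\log(1+E_m/v)-r(E_m)E_m\right]+o(N).$$

Put $\phi(u)=u-1-\log u$. Each bracket is at most $\phi(vr(E_m))$, with equality for $r(E)=1/(v+E)$. A constant $r=t/\alpha$ gives an upper bound on $F(M,0)$ for every $t>0$. The choice $r(E)=1/(v+E)$ gives the matching lower bound, by convexity of $\phi$ and $t_0=N^{-1}\sum_mr(E_m)+o(1)$. Hence
$$\frac{F(M,0)}N\to\inf_{t>0}\left[i(t)+\frac\alpha2\phi(vt/\alpha)\right],\qquad i(t)=\lim\frac{F(0,t)}N.\tag{15}$$

To compute $i$, write $F(0,t)=\frac k2\log(1+t)+I(U;z_t)$. Memorylessness of the channel and subadditivity of entropy give
$$I(U;z_t)\le LI(\beta;Y_t)+o(L),\qquad H(U\mid z_t)\le LH(\beta\mid Y_t)+o(L).$$
The left sides sum to $Lh_b(\rho)+o(L)$, so both bounds are asymptotically tight. Thus $i(t)=\frac\rho2[\log(1+t)+\Theta(0)-\Theta(t)]$. The convergence is locally uniform because $F(0,t)/N$ is $\frac12$-Lipschitz. Substitution in (15) proves the first limit.

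The same argument with $U$ known has $i(t)=\frac\rho2\log(1+t)$ and proves the second. ∎

## Appendix E

### Proof of Theorem 4

By Proposition 1, it suffices to show that the initial set has $s(V)\le\nu_0$. Take $\|c\|=1$ and regard the noise as one more column of $A$. Splitting this matrix along the extended signal direction and its orthogonal complement gives, in law,
$$z:=A^{\mathsf T}y/\|y\|=g+\lambda c,\qquad\lambda=\sqrt{k/(1+\mathrm{SNR}^{-1})}+O_P(1),$$
where $g$ is standard Gaussian. The initial set maximizes $\|z_V\|$, so
$$\lambda^2s(V)^2\le\|g_V\|^2-\|g_U\|^2-2\lambda\langle g_{U\setminus V},c_{U\setminus V}\rangle.$$
If $\log T\le\eta k$ with $\eta\le1$, Gaussian and chi-square tail bounds show that, with high probability, the right side is at most $C\sqrt\eta\,k$ for all $V$. Thus $s(V)^2\le C\sqrt\eta$, and the first statement follows for small $\eta$.

For the second statement, $d\to\infty$, and $\|z_j\|^2/d\to2$ in probability for each active block. For an inactive block and $1<t<2$,
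$$\Pr(\|z_j\|^2\ge td)\le e^{-d(t-1-\log t)/2}.$$
By the hypothesis on $d$, this is $o(k_0/L)$ when $t$ is close enough to $2$. With high probability, all but $o(k_0)$ active blocks exceed $td$, and only $o(k_0)$ inactive blocks do. The initial set therefore has $l=o(k_0)$. Lemma 2 gives both $s(V)\to0$ and the required balance. Finally, $\log T\le k$, so Proposition 1 applies with $K=1$. ∎
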